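# In-Context Learning beyond Intrinsic Dimension: Kernel Attention Is Nearly Optimal on Every Geometry

Claude

*Autonomous unpublished manuscript*

## Abstract

Attention can perform in-context regression by acting as a kernel smoother. For $\alpha$-Hölder tasks on a $d$-dimensional manifold this gives the rate $n^{-2\alpha/(2\alpha+d)}$, which is informative only when the prompt length $n$ is exponential in $d$. This paper determines how far the kernel mechanism can be from optimal, for every input distribution and every $n$, with absolute constants. On every compact metric probability space, averaging labels with a suitable positive kernel, as one softmax head does, attains the minimax risk of that space within a factor $C(\log 2n)^{2\alpha}$. This factor is sharp, and signed kernels improve its worst case by at most a power of $\log\log n$. On manifolds of nonnegative Ricci curvature, signed kernels are optimal within an absolute constant. A transformer with one attention layer achieves both guarantees by empirical risk minimization. On a high-dimensional sphere with an unknown embedding, pretraining reduces the required prompt length from exponential to polynomial in $d$, and exponentially much pretraining is necessary for this.

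## 1 Introduction

A pretrained transformer can solve a new regression problem from examples placed in its prompt. This ability, in-context learning (ICL), was first analyzed for linear models, and a nonparametric theory has since developed (Kim et al., 2024; Ching et al., 2026).

Shen et al. (2025) brought geometry into this theory. They showed that attention can implement the Nadaraya–Watson estimator exactly. For $\alpha$-Hölder tasks on a $d$-dimensional manifold and sufficiently many training tasks, they obtained an error of order $n^{-2\alpha/(2\alpha+d)}\log^{1+3d/2}n$, with a constant that can contain $d^{d/2}$.

Guarantees of this form do not show that the kernel mechanism is a good one at realistic prompt lengths. The intrinsic dimension of ImageNet has been estimated at 26 to 43 (Pope et al., 2021). For $d=30$, $\alpha=1$ and $n=10^4$, the rate alone equals $0.56$. The rate can also badly overstate the difficulty, since Lipschitz functions of Gaussian inputs are learnable from polynomially many samples (Bizeul and Klartag, 2025). We therefore ask: *for a given input distribution and prompt length, how much is lost by using attention as a kernel method in place of the best possible learner?*

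Our central observation is that a failure of kernel methods can be converted into a failure of all methods. A distribution $\pi$ of tasks defines the *task metric*
$$d_\pi(x,x')=\big(\mathbb E_{f\sim\pi}(f(x)-f(x'))^2\big)^{1/2}.\tag{1}$$
If local averaging in this metric has large error, then the tasks themselves can be used to cut the space into many small, separated pieces. These pieces support a problem that is hard for every learner.

Let $\mathcal R_n^*$ be the optimal worst-case risk for the given space and input distribution, and let $L$ be the Hölder constant. We prove that a transformer $\hat{\rm T}$ with one attention layer, trained on $\Gamma$ tasks, satisfies
$$\mathbb E\,\mathcal R_n(\hat{\rm T})\le C\min\Big\{(\log 2n)^{2\alpha},\ 1+\frac{\kappa^\alpha}{L^2}\Big\}\,\mathcal R_n^*+\frac{(2nmD)^C\log 2\Gamma}{\Gamma}.\tag{2}$$
Here $C$ is absolute, $D$ is the ambient dimension and $m$ is a covering number. The second entry of the minimum is available on manifolds with Ricci curvature at least $-\kappa$. Our results have three main aspects.

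- **A Sharp Universal Price for Softmax Attention.** One softmax head loses at most a factor $C(\log 2n)^{2\alpha}$, whatever the dimension, curvature or density. Some manifolds force this loss.
- **The Role of Curvature.** Under nonnegative Ricci curvature, signed attention loses only a constant. Without a curvature bound, all linear smoothers can lose a factor $(\log n)^{2\alpha-o(1)}$.
- **What Pretraining Buys.** On the sphere, the exponential dependence on $d$ can be moved from the prompt into pretraining. No learner can remove it from both.

**Organization.** Sections 2 and 3 give the preliminaries and the setup. Section 4 connects attention to learned kernels. Section 5 states the main results and Section 6 outlines the main proof. Sections 7 and 8 discuss related work and limitations. Complete proofs are in the appendices.

**Notation.** The letters $c,C$ denote positive absolute constants, and $\asymp$ means equality up to such constants. For functions, $\|\cdot\|$ is the $L^2$ norm. For vectors and Jacobians, $|\cdot|$ is the Euclidean or Hilbert–Schmidt norm.

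## 2 Preliminaries

**Metric Spaces and Hölder Functions.** Throughout, $(\mathcal M,d_{\mathcal M})$ is a compact metric space with a Borel probability measure $\mu$. We write $\mathcal N(r)$ for the least number of balls of radius $r$ that cover $\mathcal M$.

**Definition 1 (Hölder class).** For $\alpha\in(0,1]$ and $L>0$,
$$\mathcal F=\{f:\mathcal M\to[-1,1]\ :\ |f(x)-f(x')|\le L\,d_{\mathcal M}(x,x')^\alpha\ \text{ for all }x,x'\}.$$

**Manifolds.** By a manifold we mean a compact connected Riemannian manifold without boundary, with its geodesic distance and $d\mu=e^{-U}d{\rm vol}$ for a smooth $U$. Its Bakry–Émery curvature is ${\rm Ric}_\mu={\rm Ric}+\nabla^2U$, which is the Ricci curvature when $\mu$ is uniform. The operator $-\Delta+\nabla U\cdot\nabla$ has eigenvalues $0=\lambda_0<\lambda_1\le\cdots$ and heat semigroup $P_t$.

## 3 In-Context Regression on Metric Spaces and Manifolds

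**Problem Setup.** A task is a function $f\in\mathcal F$ together with a conditional law of a label $y\in[-1,1]$ satisfying $\mathbb E[y\mid x]=f(x)$. Noiseless labels are a special case. We draw a task from a distribution $\pi$, and then i.i.d. pairs $(x_i,y_i)_{i\le n+1}$ with $x_i\sim\mu$. The prompt and the risk of a predictor ${\rm T}$ are
$$\mathfrak s=\{x_1,y_1,\dots,x_n,y_n;x_{n+1}\},\qquad \mathcal R_n({\rm T})=\mathbb E\big({\rm T}(\mathfrak s)-f(x_{n+1})\big)^2.$$
Our benchmark is
$$\mathcal R_n^*=\sup_\pi\inf_{\rm T}\mathcal R_n({\rm T}).$$
The infimum is over all measurable predictors, which may know $\mathcal M$, $\mu$ and $\pi$. No architecture and no amount of pretraining can guarantee a smaller risk for all $\pi$.

**Transformer Network Class.** Let $\mathcal M\subset\mathbb R^D$ and let $\sigma$ be the ReLU. A tokenwise feed-forward network with $m^2$ units in its first layer computes
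$$\phi(x)=\sigma(A_2\,\sigma(A_1x+b_1)+b_2)\in\mathbb R^m.$$
One attention layer follows, with one softmax head and two ReLU heads. With scores $z^l_i=\langle Q_l\phi(x_{n+1}),K_l\phi(x_i)\rangle$, where $Q_l,K_l\in\mathbb R^{m\times m}$, the output is
$${\rm T}(\mathfrak s)={\rm clip}_{[-1,1]}\sum_{i=1}^n\Big(v_0\,{\rm softmax}(z^0)_i+v_1\sigma(z^1_i)+v_2\sigma(z^2_i)\Big)y_i.$$
We call this class $\mathcal T_m$. The subclass $\mathcal T_m^+$ has $v_0=1$ and $v_1=v_2=0$, so it uses a single softmax head. The trained network $\hat{\rm T}$ minimizes the average of $({\rm T}(\mathfrak s)-y_{n+1})^2$ over $\Gamma$ independent training tasks, up to an additive $1/\Gamma$.

The next assumption is needed only for statements about transformers.

**Assumption 1.** For some $\tau>0$ and all $x,x'\in\mathcal M\subset\mathbb R^D$,
$$\tfrac14\min\{d_{\mathcal M}(x,x'),\tau\}\le|x-x'|\le2\,d_{\mathcal M}(x,x').$$

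It holds for every compact set with the Euclidean metric. It also holds for every isometrically embedded manifold of reach $\tau$ (Niyogi et al., 2008, Proposition 6.3).

## 4 Bridging Attention to Learned Kernels

For a kernel $w\in L^2(\mu\otimes\mu)$, put $Wf(x)=\int w(x,x')f(x')\,d\mu(x')$ and
$$\Phi(w,f)=\|f-Wf\|^2+\frac{\|w\|^2}{n},\qquad\Phi(w)=\sup_{f\in\mathcal F}\Phi(w,f).$$
We call $w$ *Markov* if $w\ge0$ and $W1=1$. Define
$$\mathcal K_n=\inf_w\Phi(w),\qquad\mathcal K_n^+=\inf_{w\text{ Markov}}\Phi(w).$$

The estimator $\frac1n\sum_iw(x_{n+1},x_i)y_i$ has conditional mean $Wf(x_{n+1})$ and integrated variance at most $\|w\|^2/n$. Its risk is therefore at most $\Phi(w)$ on every task, and
$$\mathcal R_n^*\le\mathcal K_n\le\mathcal K_n^+.\tag{3}$$
The classical minimax risk lies between the first two quantities.

**Lemma 1.** *Suppose Assumption 1 holds and $m\ge\mathcal N(r)$, where $r=\frac1{18}\min\{\tau,(L\sqrt n)^{-1/\alpha}\}$. Then for every $\pi$,*
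$$\inf_{{\rm T}\in\mathcal T_m}\mathcal R_n({\rm T})\le C\mathcal K_n,\qquad\inf_{{\rm T}\in\mathcal T_m^+}\mathcal R_n({\rm T})\le C\mathcal K_n^+.$$

**Remark 1 (The classical rate).** Averaging over the cells of a cover gives $\mathcal K_n^+\le L^2(2h)^{2\alpha}+\mathcal N(h)/n$ for every $h>0$. On a fixed $d$-dimensional manifold this recovers $n^{-2\alpha/(2\alpha+d)}$ without logarithms.

## 5 Dimension-Free Generalization Error Bounds

Our main theorem reverses (3).

**Theorem 1 (Optimality of kernel methods).** *Let $n\ge1$, $\alpha\in(0,1]$ and $L>0$.*

*(a) On every compact metric probability space,*
$$\mathcal K_n^+\le C(\log 2n)^{2\alpha}\,\mathcal R_n^*.$$

*(b) On every manifold with ${\rm Ric}_\mu\ge-\kappa$, where $\kappa\ge0$,*
$$\mathcal K_n\le C(1+\kappa^\alpha/L^2)\,\mathcal R_n^*.$$

A *linear smoother* is a predictor $\sum_ip_iy_i$ whose weights depend arbitrarily on $x_1,\dots,x_{n+1}$ but not on the labels. Kernel ridge regression and local polynomials are examples. A linear smoother is *convex* if $p_i\ge0$ and $\sum_ip_i=1$, as in $\mathcal T_m^+$.

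**Theorem 2 (Sharpness).** *Let $L=1$, $\alpha\in(0,1]$ and $n\ge C$.*

*(a) There is a manifold with $\mathcal R_n^*\le C(\log n)^{-2\alpha}$, and a task distribution on it, for which every convex smoother has risk at least $10^{-3}$.*

*(b) There is a manifold with $\mathcal R_n^*\le C(\log n)^{-2\alpha}(\log\log n)^{1+2\alpha}$, and a task distribution on it, for which every linear smoother has risk at least $10^{-3}$.*

Thus the worst-case price of a softmax head is exactly of order $(\log n)^{2\alpha}$, and Theorem 1(b) fails without a curvature bound.

The kernels in Theorem 1 depend on $(\mathcal M,\mu)$. Pretraining supplies this information.

**Theorem 3 (Generalization).** *Under the hypotheses of Lemma 1, for every $\pi$, the network trained over $\mathcal T_m$ satisfies*
$$\mathbb E\,\mathcal R_n(\hat{\rm T})\le C\mathcal K_n+\frac{(2nmD)^C\log 2\Gamma}{\Gamma}.$$
*The network trained over $\mathcal T_m^+$ satisfies the same bound with $\mathcal K_n^+$ in place of $\mathcal K_n$.*

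Theorems 1 and 3 give (2). On symmetric manifolds the optimal risk is explicit.

**Corollary 1.** *Suppose ${\rm Ric}\ge0$, $\mu$ is uniform, and the isometries of $\mathcal M$ act transitively. Then*
$$\mathcal R_n^*\asymp\mathcal K_n\asymp\min_{k\ge0}\Big\{\frac kn+\min(1,L^2\lambda_k^{-\alpha})\Big\}.$$
*For the sphere $\mathbb S=\{z\in\mathbb R^{d+1}:|z|^2=d\}$ with $d\ge2$, $L=1$ and $d\le n\le e^{\sqrt d}$, this is of order $(\log d/\log n)^\alpha$.*

**Theorem 4 (What pretraining buys).** *Let $L=\tau=1$, $d\ge C$ and $D=\lceil Cd\log d\rceil$. Let $\mathbb S$, with its geodesic distance and uniform measure, be observed through an unknown embedding into $\mathbb R^D$ that satisfies Assumption 1.*

*(a) For every $\varepsilon>0$ there are $c_1,c_2,c_3$, depending only on $\varepsilon$ and $\alpha$, with the following property. If $n=d^{c_1}$, $m=d^{c_2d}$ and $\Gamma\ge d^{c_3d}$, then the network trained over $\mathcal T_m$ has expected risk at most $\varepsilon$ for every embedding and every $\pi$.*

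*(b) If $(\Gamma+1)(n+1)\le e^{d/20}$, then every learner has expected risk at least $1/10$ for some embedding and some noiseless $\pi$. This includes $\Gamma=0$.*

## 6 Roadmap for the Proof of Theorem 1

**Duality.** By the minimax theorem, it suffices to treat one finitely supported distribution $\pi$ on $\mathcal F$ at a time. This $\pi$ may be easy for nonlinear learners, so we use it to build a different prior that is hard for all of them. In both parts, the kernel error under $\pi$ is bounded by a multiple of $\int s^2d\mu$ for a Hölder function $s$. The regularity of $s$ lets us work on its dyadic level sets separately and add the results without loss.

**General Spaces.** Here $s(x)$ is the bandwidth for local averaging in the task metric. On any large subset of a level set of $s$, some task has large variance. We cut the subset along a thin level band of that task and repeat. A point falls on the smaller side at most $\log_2(2n)$ times, which is the source of the logarithm. The resulting pieces carry independent bumps.

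**Manifolds.** Here $s(x)$ is the standard deviation of a Gaussian field $g$ that describes the error of the best signed kernel. Its sample paths need not have dimension-free Hölder constants. We replace $g$ by a heat smoothing of its sign. The curvature bound makes this replacement Hölder, and a gradient estimate shows that it stays correlated with $g$. An information bound then shows that $n$ labels cannot recover it.

## 7 Related Works

The interpretation of attention as kernel regression on manifolds, and our ICL framework, come from Shen et al. (2025). Later work treats higher smoothness with small networks (Ching et al., 2026), mixtures of manifolds (Seo and Kim, 2026) and anisotropic kernels (Shen et al., 2026). These papers obtain rates in $n$ for models of fixed dimension, whereas we compare with the optimal risk of each individual input distribution. Ma et al. (2025) show that large transformers can approximate the Bayes predictor, which does not address the quality of kernel methods. Shi et al. (2026) obtain gains from pretraining for low-dimensional task families. Theorem 4(a) allows all Hölder tasks, and is related to Niyogi's (2013) examples in which knowledge of the manifold helps.

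Linear estimators are known to be nearly minimax over quadratically convex orthosymmetric sets (Donoho et al., 1990). Theorem 2(b) shows that constant-factor optimality does not extend to all Hölder classes. Nearest-neighbor rules adapt to local doubling dimension (Kpotufe, 2011), and McRae et al. (2020) give spectral bounds for regression on manifolds. The closest dimension-free result is due to Bizeul and Klartag (2025). They find the Lipschitz minimax risk $\log d/\log n$, in a range of $n$, for isotropic log-concave measures with Gaussian-like polynomial approximation. To our knowledge, no comparison like Theorem 1 was known for arbitrary distributions or under a Ricci bound alone.

Several tools are borrowed. The splitting argument is a metric form of region growing and expander decomposition (Leighton and Rao, 1999; Kannan et al., 2004). Producing Lipschitz functions by heat smoothing goes back to Ledoux (1994), and is also used by Milman (2009) and by Bizeul and Klartag. Austin (2016) showed that Lipschitz functions on $\ell_\infty$ tori nearly depend on few coordinates, which suggested our extremal example. Theorem 2(b) relies on Kelman et al. (2020). Approximating a norm by Riemannian metrics is classical (Braides et al., 2002).

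## 8 Conclusion and Discussion

**Conclusion.** The near-optimality of kernel attention requires no low-dimensional structure. A softmax head is within a sharp factor of order $(\log 2n)^{2\alpha}$ of the optimal worst-case risk on every geometry. Under nonnegative curvature, signed attention is within a constant.

**Discussion.** Like the classical rate, our benchmark allows label noise. The upper bounds cover noiseless tasks, but the optimal noiseless risk can be smaller. We study empirical risk minimization and make no claim about gradient descent. The polynomial in Theorem 3 is not optimized, and in fixed dimension earlier constructions need fewer training tasks. The $\log\log n$ gap for signed kernels and the case $\alpha>1$ remain open.

## Appendix A. Fundamental Lemmas

**Lemma 2 (Approximation Lemma).** *For $f\in\mathcal F$ and $h>0$, the function*
$$f_h(x)=\inf_{x'}\{f(x')+Lh^{\alpha-1}d_{\mathcal M}(x,x')\}$$
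*is $Lh^{\alpha-1}$-Lipschitz, takes values in $[-1,1]$, and satisfies $|f-f_h|\le Lh^\alpha$.*

*Proof.* It is an infimum of $Lh^{\alpha-1}$-Lipschitz functions, and $-1\le f_h\le f$. The inequality $t^\alpha\le h^\alpha+h^{\alpha-1}t$ gives $f_h\ge f-Lh^\alpha$. ∎

**Lemma 3 (Duality Lemma).** *We have $\mathcal K_n=\sup_\pi\inf_w\mathbb E_{f\sim\pi}\Phi(w,f)$, where $\pi$ ranges over finitely supported distributions on $\mathcal F$. The same holds for $\mathcal K_n^+$ with Markov kernels.*

*Proof.* The kernel $w\equiv1$ has $\Phi(w)\le5$, so every infimum can be restricted to $\|w\|^2\le5n$. Both sets of kernels are then convex and weakly compact. The objective is affine in $\pi$. It is convex and continuous in $w$, hence weakly lower semicontinuous. The minimax theorem of Fan (1953) applies. ∎

**Lemma 4 (Splitting Lemma).** *Let $A\subset\mathcal M$ be Borel, $h>0$, $\nu\ge1/n$ and $\ell=\log_2(2n)$. Suppose every Borel $B\subset A$ with $\mu(B)>\nu$ admits a 1-Lipschitz $g$ with ${\rm Var}(g\mid B)\ge h^2$. Then $A$ contains finitely many Borel sets, each of measure at most $\nu$, at mutual distances at least $h/(6\ell)$, whose total measure is at least $\mu(A)/2$.*

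*Proof.* Put $\theta=1/(2\ell)\le1/2$ and $r=\theta h/3$. Take $B$ and $g$ as in the hypothesis, and shift $g$ to have median zero on $B$. Changing its sign if necessary, we have $\mathbb E[g_+^2\mid B]\ge h^2/2$. Let $p_j=\mu(g>jr\mid B)$, so that $p_0\le1/2$.

Some $j\ge0$ satisfies $p_{j+1}>0$ and $p_j\le(1+\theta)p_{j+1}$. Otherwise $p_j\le\frac12(1+\theta)^{-j}$ for all $j$, which would give
$$\mathbb E[g_+^2\mid B]\le r^2\sum_{j\ge0}(2j+1)p_j\le\frac{r^2(1+\theta)^2}{\theta^2}\le\frac{h^2}4.$$
For this $j$, replace $B$ by
$$B'=B\cap\{g>(j+1)r\}\quad\text{and}\quad B''=B\cap\{g\le jr\}.$$
These sets have positive measure and are at distance at least $r$. Also $\mu(B')\le\mu(B)/2$, and the discarded band has measure at most $\theta\mu(B')$.

Start from $A$ and repeat while some piece has measure above $\nu$. The pieces remain mutually $r$-separated, so the process ends by compactness. If a point belongs to a set $B'$ for the $N$th time, the piece being split has measure at most $2^{-(N-1)}$ and more than $1/n$. Hence $N\le\ell$. The total discarded measure is therefore at most $\theta\ell\mu(A)=\mu(A)/2$. ∎

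In the next two lemmas, labels take the values $\pm1$. The Kullback–Leibler divergence of such a label with mean $t$ from a fair one is at most $t^2$.

**Lemma 5 (Bump Lemma).** *If $b_1,\dots,b_k\in\mathcal F$ are nonnegative and the sets $\{b_j>0\}$ are disjoint, then*
$$\mathcal R_n^*\ge\frac18\sum_j\min\Big\{\|b_j\|^2,\frac1{2n}\Big\}.$$

*Proof.* This is Assouad's argument. Shrink each $b_j$ so that its squared norm equals the minimum above. For independent fair bits $\omega_j$, let $f=\sum_j\omega_jb_j=\max_j\omega_jb_j\in\mathcal F$.

Given the other bits, the prompt law with $\omega_j=1$ has divergence at most $1/2$ from the law with $\omega_j=0$. By Pinsker's inequality their total variation distance is at most $1/2$. Every test of $\omega_j$ therefore errs with probability at least $1/4$, and $\mathbb E\,{\rm Var}(\omega_j\mid\mathfrak s)\ge1/8$. The Bayes risk equals $\sum_j\|b_j\|^2\,\mathbb E\,{\rm Var}(\omega_j\mid\mathfrak s)$. ∎

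**Lemma 6 (Rounding Lemma).** *Let $\mathcal M$ be a manifold with ${\rm Ric}_\mu\ge-\kappa$. Let $F:\mathcal M\to\mathbb R^q$ satisfy $|F|\le1$ and $\int FF^\top d\mu\preceq I/n$. Suppose that for each $h>0$ there is a Lipschitz map $F_h$ with $|F-F_h|\le Lh^\alpha$ and $|\nabla F_h|\le Lh^{\alpha-1}$ almost everywhere. Then*
$$\mathcal R_n^*\ge c\,(1+\kappa^\alpha/L^2)^{-1}\|F\|^2.$$

*Proof.* We use two semigroup estimates:
$$|\nabla P_tu|^2\le\Big(\frac1{2t}+\kappa\Big)\|u\|_\infty^2,\qquad\|u-P_tu\|^2\le t\|\nabla u\|^2.\tag{4}$$
The first follows from the reverse Poincaré inequality $\frac{1-e^{-2\kappa t}}{\kappa}|\nabla P_tu|^2\le P_t(u^2)-(P_tu)^2$ (Bakry et al., 2014, Theorem 4.7.2). The second follows from the spectral theorem and $(1-e^{-x})^2\le x$.

**Localization.** The maps $F_h$ converge uniformly, so we may take $F$ continuous. Put $s=|F|$, $V=\|F\|^2$ and $\delta=10^{-4}$. For $a\in\{1,\frac12,\frac14,\dots\}$, define $h_a$ by $Lh_a^\alpha=\delta a$. Write $F^a=F_{h_a}$ and $A_a=\{a/2<s\le a\}$.

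Let $\eta$ equal 1 on $[\frac14,2]$, vanish outside $(\frac18,4)$, and be linear in between. Set $\eta_a=\eta(|F^a|/a)$ and $B_a=\{\eta_a>0\}$. Then $\eta_a=1$ on $A_a$, and $B_a\subset\{a/16<s<8a\}$. Since $\eta$ is 8-Lipschitz and $v\mapsto\eta(|v|)v$ is 3-Lipschitz, almost everywhere
$$|\nabla\eta_a|\le\frac1{h_a},\qquad|\nabla(\eta_aF^a)|\le\frac{3\delta a}{h_a}\mathbf 1_{B_a}.\tag{5}$$

**The prior.** Let $\xi\sim N(0,I_q)$ and $g=\langle\xi,F\rangle$. Define
$$u_a=\mathbf 1_{A_a}{\rm sign}(g),\qquad\psi=\sum_aa\,\eta_a\,P_{h_a^2}u_a.$$
At each point at most seven terms are nonzero, and $|\psi|\le32s$.

The term with index $a$ is bounded by $a$. By (4) and (5) it is $a(2/h_a+\sqrt\kappa)$-Lipschitz. Its Hölder constant is therefore at most $2a(h_a^{-\alpha}+\kappa^{\alpha/2})$. Comparing two points involves at most fourteen terms, so $\psi$ has Hölder constant at most $28(L/\delta+\kappa^{\alpha/2})$. Thus $f=\theta\psi$ belongs to $\mathcal F$ for
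$$\theta=\frac{L}{28(L/\delta+\kappa^{\alpha/2})}\le\frac{\delta}{28}.$$

**Correlation with $g$.** By (4) and (5),
$$\|(I-P_{h_a^2})(\eta_aF)\|\le\|\eta_a(F-F^a)\|+h_a\|\nabla(\eta_aF^a)\|\le4\delta a\,\mu(B_a)^{1/2}.$$
The square of the left side equals $\mathbb E\|(I-P_{h_a^2})(\eta_ag)\|^2$. Also $\|u_a\|\le\mu(B_a)^{1/2}$ and $\langle u_a,\eta_ag\rangle=\int_{A_a}|g|\,d\mu$. Since $P_t$ is self-adjoint,
$$\mathbb E\langle\psi,g\rangle\ge\sqrt{\tfrac2\pi}\sum_aa\int_{A_a}s\,d\mu-4\delta\sum_aa^2\mu(B_a)\ge\Big(\sqrt{\tfrac2\pi}-4\delta\cdot\tfrac43\cdot16^2\Big)V\ge\frac V2.\tag{6}$$

**Information.** Comparison with fair labels bounds the mutual information between $\xi$ and $\mathfrak s$ by $n\mathbb E\|f\|^2\le32^2\theta^2nV$. The squared norm of the mean of any law is at most twice its divergence from $N(0,I_q)$. Hence
$$\mathbb E\big|\mathbb E[\xi\mid\mathfrak s]\big|^2\le2\cdot32^2\theta^2nV.$$
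Let $\bar\psi=\mathbb E[\psi\mid\mathfrak s]$ and $v=\int\bar\psi F\,d\mu$. The hypothesis on $\int FF^\top$ gives $|v|\le\|\bar\psi\|/\sqrt n\le32\sqrt{V/n}$. Therefore
$$\mathbb E\langle\bar\psi,g\rangle=\mathbb E\big\langle v,\mathbb E[\xi\mid\mathfrak s]\big\rangle\le\sqrt2\cdot32^2\,\theta V\le\frac V4.$$
By (6), $\mathbb E\langle\psi-\bar\psi,g\rangle\ge V/4$. Since $\mathbb E\|g\|^2=V$, the Cauchy–Schwarz inequality gives $\mathbb E\|\psi-\bar\psi\|^2\ge V/16$. The Bayes risk for $f$ is thus at least $\theta^2V/16$. ∎

## Appendix B. Deferred Proofs

### B.1 Proof of Lemma 1

Let $c_1,\dots,c_m$ be an $r$-net, and put $e_j(x)=|x-c_j|^2+t_j$ with $t_j\in[0,r^2]$. For almost every choice of the $t_j$, ties between the $e_j$ are $\mu$-null. Let $V_j$ be the cell on which $e_j$ is strictly smallest.

On $V_j$ we have $|x-c_j|^2\le5r^2$, so Assumption 1 gives $d_{\mathcal M}(x,c_j)\le9r$. If $\Pi$ denotes averaging over cells, then $\|f-\Pi f\|\le n^{-1/2}$ for every $f\in\mathcal F$. The differences $e_j-e_k$ are affine, so the feed-forward network can compute
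$$\phi_j=\sigma\Big(1-\beta\sum_k\sigma(e_j-e_k)\Big).$$
As $\beta\to\infty$, $\phi_j\to\mathbf 1_{V_j}$ almost everywhere. By bounded convergence, it suffices to bound the risk with these indicator features.

Given $w$, let $\bar w$ be the kernel of $\Pi W\Pi$. It is constant on each $V_j\times V_k$, satisfies $\|\bar w\|\le\|w\|$, and is Markov if $w$ is. Moreover,
$$\|f-\Pi W\Pi f\|\le n^{-1/2}+\|f-Wf\|+n^{-1/2}\|w\|.$$
Taking $f\equiv1$ shows that $\Phi(w)\ge(1-\|w\|)_+^2+\|w\|^2/n\ge1/(n+1)$. Hence $\Phi(\bar w)\le C\Phi(w)$.

Write $\bar w_i=\bar w(x_{n+1},x_i)$. The two ReLU heads, with scores $\pm\bar w_i$ and value weights $\pm1/n$, compute $Z=\frac1n\sum_i\bar w_iy_i$. Its risk is at most $\Phi(\bar w)$, and clipping does not increase it.

If $w$ is Markov, we may assume $\bar w>0$ by mixing in an arbitrarily small multiple of the constant kernel. The softmax head with scores $\log\bar w_i$ computes $Z^+=\sum_i\bar w_iy_i/\sum_i\bar w_i$. Since $|Z^+|\le1$, we have $|Z^+-Z|\le|1-\frac1n\sum_i\bar w_i|$. The right side has second moment at most $\|\bar w\|^2/n$, so $Z^+$ has risk at most $4\Phi(\bar w)$. ∎

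### B.2 Proof of Theorem 1(a)

Fix a finitely supported $\pi$. The task metric (1) is a pseudometric with $d_\pi\le\min\{2,Ld_{\mathcal M}^\alpha\}$. Write $B_\pi(x,t)$ for its closed balls, and set
$$s(x)=\min\{t>0:\ nt^2\mu(B_\pi(x,t))\ge1\}\in[n^{-1/2},2].$$
The minimum exists by right continuity. The triangle inequality gives
$$|s(x)-s(x')|\le d_\pi(x,x')\le Ld_{\mathcal M}(x,x')^\alpha.\tag{7}$$

**Upper bound.** Let $w(x,\cdot)$ be the indicator of $B_\pi(x,s(x))$ divided by its measure. This kernel is Markov. Jensen's inequality gives $\mathbb E_\pi\|f-Wf\|^2\le\|s\|^2$, and the definition of $s$ gives $\|w\|^2/n\le\|s\|^2$. Thus
$$\mathbb E_\pi\Phi(w,f)\le2\|s\|^2.\tag{8}$$

**Splitting a level set.** For $a\in\{2,1,\frac12,\dots\}$, let $A_a=\{a/2<s\le a\}$ and $\nu=8/(na^2)$, and define $h$ by $Lh^\alpha=a/8$. Only finitely many $A_a$ are nonempty.

Suppose $B\subset A_a$ and $\mu(B)>\nu$. Each $x\in B$ has $s(x)>a/2$, so
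$$\mu(B_\pi(x,a/2))<\frac4{na^2}<\frac{\mu(B)}2.$$
For independent $X,X'\sim\mu(\cdot\mid B)$, it follows that
$$2\,\mathbb E_\pi{\rm Var}(f\mid B)=\mathbb E\,d_\pi(X,X')^2\ge a^2/8.$$
Some $f\in\mathcal F$ therefore has standard deviation at least $a/4$ on $B$. By Lemma 2, the 1-Lipschitz function $f_h/(Lh^{\alpha-1})$ has standard deviation at least $h$ on $B$.

Lemma 4 now gives sets $A_{a,j}\subset A_a$ of measure at most $\nu$, at mutual distances at least $h/(6\ell)$, with total measure at least $\mu(A_a)/2$.

**Combining the levels.** Define
$$\beta_a=L\Big(\frac h{12\ell}\Big)^\alpha=\frac a8(12\ell)^{-\alpha},\qquad b_{a,j}(x)=\big(\beta_a-L\,d_{\mathcal M}(x,A_{a,j})^\alpha\big)_+.$$
These functions belong to $\mathcal F$. For fixed $a$, the sets $\{b_{a,j}>0\}$ are disjoint. By (7) they lie in $\{3a/8<s\le9a/8\}$, so they are also disjoint across levels for which $\log_2a$ has the same parity.

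We have $\|b_{a,j}\|^2\ge\beta_a^2\mu(A_{a,j})$ and $\beta_a^2\mu(A_{a,j})\le1/(8n)$. Applying Lemma 5 to the better of the two parities gives
$$\mathcal R_n^*\ge\frac1{16}\sum_{a,j}\beta_a^2\mu(A_{a,j})\ge c\,\ell^{-2\alpha}\sum_aa^2\mu(A_a)\ge c\,\ell^{-2\alpha}\|s\|^2.$$
Together with (8) and Lemma 3, this proves the claim. ∎

### B.3 Proof of Theorem 1(b)

Let $\pi$ put mass $p_i$ on $f_i$ for $i\le q$. Put $G=(\sqrt{p_i}f_i)_{i\le q}$ and $S=\int GG^\top d\mu$. The operator $\Sigma=\sum_ip_if_i\otimes f_i$ has the same nonzero eigenvalues $\sigma_j$ as $S$. For $W=n\Sigma(I+n\Sigma)^{-1}$,
$$\mathbb E_\pi\Phi(w,f)=\sum_j\frac{\sigma_j+n\sigma_j^2}{(1+n\sigma_j)^2}=\|F\|^2,\qquad\text{where }F=(I+nS)^{-1/2}G.$$
We have $|F|\le|G|\le1$ and $\int FF^\top d\mu=S(I+nS)^{-1}\preceq I/n$. Define $F_h$ by replacing each $f_i$ with its approximation from Lemma 2, keeping the matrix $(I+nS)^{-1/2}$. This matrix is a contraction, so $F_h$ satisfies the remaining hypotheses of Lemma 6. Lemmas 6 and 3 finish the proof. ∎

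### B.4 Proof of Theorem 2

We use the torus $(\mathbb R/\mathbb Z)^d$ with Haar measure $\mu$ and its $\ell_\infty$ distance $d_\infty$. Let $c$ be a small absolute constant.

- In (a), take $d=\lceil8\log2n\rceil$ and $k=\lfloor cd\rfloor$.
- In (b), take $d=n$ and $k=\lfloor c\log n/\log\log n\rfloor$.

In both cases $h=1/k$.

**The Riemannian metric.** We construct a smooth metric with
$$d_\infty\le d_{\mathcal M}\le2d_\infty+h.\tag{9}$$
For $|v|_\infty=1$, let $q_v(z)=2t^2+2|z-tv|^2$, where $t=\langle z,v\rangle/|v|^2$. This quadratic form satisfies $|z|_\infty^2\le q_v(z)\le2|z|^2$ and $q_v(v)=2$.

Take a finite Euclidean $(h/9)$-net, and join each pair of its points by a $d_\infty$-shortest straight segment. Since $d\ge3$, generic translations of length below $h/9$ make these segments disjoint. With a partition of unity, use $q_v$ near each segment of direction $v$, and $2|z|^2$ away from the segments.

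The resulting form lies between $|z|_\infty^2$ and $2|z|^2$, which gives the lower bound in (9). Traveling to a segment, along it, and then to the destination gives $d_{\mathcal M}\le\sqrt2\,d_\infty+6\sqrt2\,h/9$, which gives the upper bound.

**Smoothers fail.** Let $\pi$ be uniform on the $2d$ functions $\frac1{2\pi}\cos2\pi x^i$ and $\frac1{2\pi}\sin2\pi x^i$, where $x^i$ is the $i$th coordinate. Labels are noiseless. By (9), these functions lie in $\mathcal F$.

For (a), let $e(x)=d^{-1/2}(\cos2\pi x^i,\sin2\pi x^i)_{i\le d}$, a unit vector. A smoother has risk
$$\frac1{8\pi^2}\,\mathbb E\Big|e(x_{n+1})-\sum_ip_ie(x_i)\Big|^2.$$
By Hoeffding's inequality, all inner products $\langle e(x_{n+1}),e(x_i)\rangle$ are at most $1/2$ with probability at least $1-ne^{-d/8}\ge1/2$. Convex weights then leave an error of norm at least $1/2$. The risk is at least $1/(64\pi^2)>10^{-3}$.

For (b), the $2n$ tasks are orthogonal and have squared norm $1/(8\pi^2)$. Given $x_1,\dots,x_n$, the predictions of a linear smoother lie in a fixed space of functions of dimension at most $n$. By Bessel's inequality, the risk is at least $1/(16\pi^2)$.

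**Walsh expansion.** The binary digits of $x^1,\dots,x^d$ are independent fair bits. Index them by $(i,j)$, where $j\ge1$ is the position, and let $D_{ij}v$ be the change in $v$ when that digit is flipped. Give the Walsh character of a finite set $S$ of digits the weight $|S|_*=\sum_{(i,j)\in S}j$.

For $k\le d/2$, let $N_k$ be the number of characters of weight at most $k$. Taking $z=k/d$ gives
$$N_k\le z^{-k}\prod_{j\ge1}(1+z^j)^d\le(e^2d/k)^k.\tag{10}$$
Flipping digit $(i,j)$ moves $x^i$ by $\pm2^{-j}$. Hence $\|D_{ij}v\|_1\le2^{1-j}\|\partial_iv\|_1$ for Lipschitz $v$. This and Parseval's identity give
$$\mathcal I(v):=\sum_{i,j}j\|D_{ij}v\|_1\le4\sum_i\|\partial_iv\|_1,\qquad\sum_{i,j}j\|D_{ij}v\|^2=4\sum_S|S|_*\,\hat v(S)^2.\tag{11}$$

Let $u$ be a difference of two members of $\mathcal F$. By (9), each member has increments at most $h^\alpha+2h^{\alpha-1}d_\infty$. The infimum construction of Lemma 2, applied with $d_\infty$, gives a Lipschitz $v$ with
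$$|v|\le2,\qquad|u-v|\le2h^\alpha,\qquad\sum_i|\partial_iv|\le\Lambda:=4h^{\alpha-1}\ \text{ a.e.}$$

**The upper bound in (a).** For real $s,t$ we have $(s-t)^2\le2\big|s|s|-t|t|\big|$. Thus (11) gives
$$4\sum_S|S|_*\,\hat v(S)^2\le2\,\mathcal I(v|v|)\le16\Lambda\|v\|.$$
Let $\Pi$ project onto the characters of weight at most $k$. Then $\|v\|^2\le\|\Pi v\|^2+16h^\alpha\|v\|$, and consequently
$$\|u\|\le\|\Pi u\|+20h^\alpha.$$

Estimate the coefficients of $\Pi f$ by empirical means. The total variance is at most $N_k/n$. Choose $\tilde f\in\mathcal F$ whose projection is closest to this estimate, and apply the last inequality to $u=\tilde f-f$. For every task,
$$\mathbb E\|\tilde f-f\|^2\le C(N_k/n+k^{-2\alpha}).$$
By (10), $N_k\le\sqrt n$ when $c$ is small. This proves (a).

**The upper bound in (b).** We use the Fourier concentration theorem of Kelman et al. (2020). For a nonconstant $g:\{0,1\}^N\to\{0,1\}$, let $J$ be its total influence $\sum_i\|D_ig\|_1$ divided by ${\rm Var}(g)$. The theorem states that, for every $\eta>0$, $g$ is within squared $L^2$ distance $\eta{\rm Var}(g)$ of a combination of at most $\exp(C_\eta J\log(1+J))$ characters.

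Let $\mathcal G$ be the family of sets $\{P>1/2\}$, where $P$ is a combination of at most $k^{C_1k}$ characters of weight at most $C_1k$. For a large absolute $C_1$, we claim that
$$\mathcal I(\mathbf 1_A)\le384\,k\,\mu(A)\quad\Longrightarrow\quad\mu(A\triangle B)\le10^{-3}\mu(A)\ \text{ for some }B\in\mathcal G.\tag{12}$$

To prove this, fix a small absolute $\eta$. Freezing all sufficiently late digits at random values shows, by Markov's inequality, that $\mathbf 1_A$ is an $L^2$ limit of Boolean functions $g$ of finitely many digits with total influence at most $3\mathcal I(\mathbf 1_A)$. If ${\rm Var}(g)\le\eta\mu(A)$, approximate $g$ by a constant. Otherwise $J\le Ck/\eta$, and the theorem applies.

In either case, $k^{C_1k}$ characters carry all but $2\eta\mu(A)$ of the Fourier mass of $\mathbf 1_A$. By (11), characters of weight above $C_1k$ carry at most $\eta\mu(A)$. Discard them and threshold at $1/2$. This gives $\mu(A\triangle B)\le12\eta\mu(A)$, proving (12).

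Now let $\Theta=\sup_{t>0}t^2\mu(|v|>t)$, and suppose $\Theta\ge3(32h^\alpha)^2$. After changing the signs of $u$ and $v$ if necessary, some $a\le2$ satisfies $\mu(v>a)\ge\Theta/(3a^2)$. In particular $a\ge32h^\alpha$. Apply (11) to $v$ clipped to $[a/2,a]$:
$$\int_{a/2}^a\mathcal I(\mathbf 1_{\{v>t\}})\,dt\le4\Lambda\,\mu(v>a/2)\le\frac{16\Lambda\Theta}{a^2}.$$
So some $A=\{v>t\}$ with $t\in[a/2,a]$ has $\mathcal I(\mathbf 1_A)\le96(\Lambda/a)\mu(A)\le384k\mu(A)$. Take $B$ from (12).

The definition of $\Theta$ gives $\int_E|v|\le2\sqrt{\Theta\mu(E)}$ for every $E$. Since $\Theta\le3a^2\mu(A)$, we get $\int_{A\triangle B}|v|\le a\mu(A)/8$. Therefore
$$\int_Bu\,d\mu\ge\Big(\frac a2-\frac a8-4h^\alpha\Big)\mu(A)\ge\frac{a\mu(A)}4\ge\frac\Theta{24}.$$
In all cases, then, $\Theta\le Ch^{2\alpha}+24\sup_{B\in\mathcal G}|\int_Bu\,d\mu|$. Integrating the tail of $v$ gives $\|v\|^2\le h^2+2\Theta\log(2/h)$. Hence
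$$\|u\|^2\le C\log(2k)\Big(k^{-2\alpha}+\sup_{B\in\mathcal G}\Big|\int_Bu\,d\mu\Big|\Big).\tag{13}$$

The family $\mathcal G$ is a union of classes of halfspaces, one for each choice of characters. By (10) and Sauer's lemma, its VC dimension is at most $k^{Ck}\log n$, which is at most $\sqrt n$ for small $c$. The VC inequality gives
$$\mathbb E\sup_{B\in\mathcal G}\Big|\frac1n\sum_iy_i\mathbf 1_B(x_i)-\int_Bf\,d\mu\Big|\le Cn^{-1/4}.$$
Choose $\tilde f\in\mathcal F$ to minimize this supremum, and apply (13) to $u=\tilde f-f$. The risk is at most $C\log(2k)(k^{-2\alpha}+n^{-1/4})$ for every task, which proves (b). ∎

### B.5 Proof of Theorem 3

A network in $\mathcal T_m$ has polynomially many parameters in $m$ and $D$. It is evaluated by polynomially many, in $n,m,D$, arithmetic operations, comparisons and exponentials. By Anthony and Bartlett (1999, Theorem 8.14), the class has pseudo-dimension $p\le(2nmD)^C$.

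Let ${\rm T}_\pi(\mathfrak s)=\mathbb E[y_{n+1}\mid\mathfrak s]$. Outputs and labels are bounded by 1, so the least-squares oracle inequality (Györfi et al., 2002, Theorems 9.4 and 11.4) gives
$$\mathbb E\|\hat{\rm T}-{\rm T}_\pi\|^2\le2\inf_{\rm T}\|{\rm T}-{\rm T}_\pi\|^2+\frac{Cp\log2\Gamma}{\Gamma}.$$
Here the norm is under the prompt law, and the infimum is over the class used in training. Since $\mathcal R_n({\rm T})=\|{\rm T}-{\rm T}_\pi\|^2+\mathcal R_n({\rm T}_\pi)$, the same inequality holds with risks in place of squared distances. Lemma 1 completes the proof. ∎

### B.6 Proof of Corollary 1

Put $b_k=\min(1,L^2\lambda_k^{-\alpha})$, with $b_0=1$. Let $W$ project onto the first $k$ eigenfunctions. For $k\ge1$, Lemma 2 with $h=\lambda_k^{-1/2}$ gives $\|f-Wf\|\le2L\lambda_k^{-\alpha/2}$. Also $\|f-Wf\|\le1$. Hence
$$\mathcal K_n\le k/n+4b_k\quad\text{for all }k\ge0.\tag{14}$$

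Conversely, let $\varphi_1,\dots,\varphi_N$ be an orthonormal basis of all eigenspaces with eigenvalue at most $\lambda_k$, so that $N\ge k+1$. By transitivity, $\sum_j\varphi_j^2$ and $\sum_j|\nabla\varphi_j|^2$ are constant. Put
$$\beta^2=\min\{(k+1)/n,\ b_k\},\qquad F=\beta N^{-1/2}(\varphi_j)_j.$$
Then $|F|=\beta$, $|\nabla F|\le\beta\sqrt{\lambda_k}$ and $\int FF^\top d\mu\preceq I/n$. Lemma 6 applies, with $F_h=0$ when $Lh^\alpha\ge\beta$ and $F_h=F$ otherwise. Thus $\mathcal R_n^*\ge cY$, where $Y=\sup_k\min\{(k+1)/n,b_k\}$. For $k=\lfloor nY\rfloor$ we have $b_k\le Y$, and so $k/n+b_k\le2Y$. This proves the formula.

On $\mathbb S$, harmonics of degree $j$ have eigenvalue $j(j+d-1)/d$. This is at least $j$, and at most $2j$ when $j\le d$. The harmonics of degree at most $j$ span a space of dimension between $(d/j)^j$ and $(d+2)^j$. By (14),
$$\mathcal K_n\le(d+2)^j/n+4(j+1)^{-\alpha}.\tag{15}$$
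The choice $j=\lfloor\log n/(2\log(d+2))\rfloor$ gives the stated upper bound. For large $d$, the choice $j=\lceil4\log n/\log d\rceil\le d^{3/4}$ has $(d/j)^j\ge n$, so $Y\ge(2j)^{-\alpha}$. For bounded $d$, $n$ is bounded and $Y\ge1/n$ suffices. ∎

### B.7 Proof of Theorem 4

**(a)** By (15), choosing $j$ and then $c_1$ in terms of $\varepsilon$ and $\alpha$ makes $\mathcal K_n$ a sufficiently small multiple of $\varepsilon$. For the radius in Lemma 1, $\mathcal N(r)\le(C\sqrt d/r)^{d+1}\le d^{c_2d}$. Theorem 3 gives the claim for large $c_3$.

**(b)** Let $G_1,\dots,G_D$ be independent smooth centered Gaussian fields on $\mathbb R^{d+1}$ with covariance $e^{-|z-z'|^2/2}$. We use the random map $G=D^{-1/2}(G_1,\dots,G_D)$.

**The map satisfies Assumption 1.** Put $\varrho(z,z')^2=2-2e^{-|z-z'|^2/2}$. On $\mathbb S$ we have $\frac2\pi d_{\mathcal M}\le|z-z'|\le d_{\mathcal M}$, and hence
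$$0.6\min\{d_{\mathcal M},1\}\le\varrho\le d_{\mathcal M}.$$
The processes $G_1(z)$ and $\langle v,\nabla G_1(z)\rangle$, for $|z|\le\sqrt d$ and $|v|=1$, have variance one. Their canonical metrics are at most $C$ times the Euclidean distance between indices. Dudley's inequality gives
$$\mathbb E\sup_{z\ne z'}\frac{|G_1(z)-G_1(z')|}{\varrho(z,z')}\le C\,\mathbb E\sup_{|z|\le\sqrt d}\big(|G_1|+|\nabla G_1|\big)\le C\sqrt{d\log d}.$$
Apply the matrix deviation inequality (Vershynin, 2018, Theorem 9.1.1) to finite sets of normalized increments, and pass to the limit:
$$\mathbb E\sup_{z\ne z'}\Big|\frac{|G(z)-G(z')|}{\varrho(z,z')}-1\Big|\le C\sqrt{\frac{d\log d}{D}}.$$
If the constant in $D$ is large, this supremum is at most $1/2$ with probability at least $0.999$. On that event, $G$ is an embedding that satisfies Assumption 1 with $\tau=1$.

**The tokens are uninformative.** Use the single noiseless task $f(z)=\frac12\sin z^1$, which belongs to $\mathcal F$. Training and testing involve $N=(\Gamma+1)(n+1)$ independent points of $\mathbb S$. By the spherical cap bound, all their squared Euclidean distances are at least $d$, except with probability $N^2e^{-d/8}=o(1)$.

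Given such points, the values of each $G_i$ have covariance $I+E$, where $E$ has zero diagonal and $|E|\le Ne^{-d/2}$. The divergence of all these values from independent standard Gaussians is
$$-\tfrac D2\log\det(I+E)\le D|E|^2=o(1).$$
The joint law of points and tokens is therefore within $o(1)$, in total variation, of a law under which the tokens are independent of the points.

Under that law, everything the learner sees is independent of the test query's position on $\mathbb S$. Its risk is then at least ${\rm Var}(f)$, which tends to $(1-e^{-2})/8>0.108$ as $d\to\infty$. We may clip predictions to $[-\frac12,\frac12]$, so that the loss is at most 1. The risk averaged over the embeddings that satisfy Assumption 1 is thus at least $0.108-0.001-o(1)$. For large $d$, one of these embeddings has risk at least $1/10$. ∎
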